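# One Function Against All Tunings: High-Dimensional Lower Bounds for PowerSGD and PowerSGDM

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerSGD replaces each coordinate of a mini-batch gradient by its signed $\gamma$-th power, and PowerSGDM then adds momentum $\beta$. Their known guarantees for smooth non-convex functions on $\mathbb R^n$ contain the factors $N=n^{(1-\gamma)/(1+\gamma)}$ and $1/(1-\beta)$. We show that no tuning removes these factors when $0<\gamma<1$ and $n$ is large relative to the other parameters. Given smoothness $L$, initial gap $\Delta$, variance $\hat\sigma^2$ and accuracy $\epsilon^2\le L\Delta/2$, we construct one function and one oracle on which reaching Euclidean gradient norm below $\epsilon$ takes
$$\Omega\Big(\frac{NL\Delta}{(1-\beta)\epsilon^2}\Big)\text{ steps and, with high probability, }\ \Omega\Big(\frac{NL\Delta}{\epsilon^2}+\frac{N^2L\Delta\hat\sigma^2}{\epsilon^4}\Big)\text{ samples.}$$
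The bounds hold simultaneously for all batch sizes, all nonnegative learning rates and all momentum coefficients of at least $\beta$, even when these are chosen in hindsight. The constants depend only on $\gamma$. One schedule attains both bounds, so in this regime powering costs a factor of order $N^2$ over SGD in the leading stochastic term.

## 1 Introduction

A simple way to modify stochastic gradient descent (SGD) is to apply the Powerball function $\sigma_\gamma(z)=\operatorname{sign}(z)|z|^\gamma$ to every coordinate of the gradient. The PowerSGD paper (Anonymous) analyzes this method with momentum $\beta$. For $T$ steps, batch size $T$ and a particular adaptive learning rate, its Theorems 3.1 and 3.2 give
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_{1+\gamma}^2\Big]=O\Big(\frac NT\Big[\frac{L\Delta}{1-\beta}+\hat\sigma^2\Big]\Big),\qquad N=n^{\frac{1-\gamma}{1+\gamma}}.\tag{1}$$

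There are several reasons to expect that (1) can be improved. The factor $N$ is exactly the cost of converting $\|\cdot\|_2^2$ into $\|\cdot\|_{1+\gamma}^2$, so it might disappear in the Euclidean norm. The factor $1/(1-\beta)$ might come from a cautious learning rate. Smaller batches might save samples, and the exponent could be tuned during training. We determine how much these changes can achieve in high dimension.

**Related Works:** The Powerball method is due to Yuan et al. (2016), and $\gamma=0$ gives signSGD (Bernstein et al., 2018). Luo et al. (2025) prove upper bounds for the momentum-free update under $\ell_p$-smoothness.

For general methods, Carmon et al. (2020) and Arjevani et al. (2023) prove the lower bounds $\Omega(L\Delta/\epsilon^2)$ and $\Omega(L\Delta\hat\sigma^2/\epsilon^4)$. SGD attains these (Ghadimi & Lan, 2013). Jiang et al. (2024) and Hübler et al. (2026) obtain dimension-dependent lower bounds by measuring the gradient in the $\ell_1$ or nuclear norm. Our bounds hold even in the $\ell_\infty$ norm.

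The closest method-specific results choose the objective after the hyper-parameters. Tao et al. (2026a,b) prove tight bounds for signSGD with constant parameters under $\ell_\infty$-smoothness. Drori & Shamir (2020) treat SGD with a class of adaptive learning rates. Goujaud et al. (2025) and Ma & Zhang (2026) treat heavy-ball momentum with predetermined parameters on convex functions. Here the objective is fixed first.

Karimireddy et al. (2019) show that skewed noise can reverse the mean of a signed gradient, and that signSGD can preserve a linear functional for all step sizes. Their examples use non-smoothness or small batches. We build on both observations, on the chains of Carmon et al., and on the rarely informative oracle of Arjevani et al. The new ingredient is a chain laid along skewed directions with limited independence. Every powered mini-batch gradient along this chain points uphill for the dominant, linear part of the objective.

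Table 1 summarizes the bounds in terms of
$$T_\star=\frac{NL\Delta}{\epsilon^2},\qquad B_\star=1+\frac{N\hat\sigma^2}{\epsilon^2}.$$

Table 1: Cost of reaching Euclidean gradient norm below $\epsilon$, up to constants. The last row assumes the conditions of Corollary 3.1.

| | Steps | Samples |
|---|---|---|
| Mini-batch SGD | $L\Delta/\epsilon^2$ | $(L\Delta/\epsilon^2)(1+\hat\sigma^2/\epsilon^2)$ |
| PowerSGDM, from (1) | $T_\star/(1-\beta)+B_\star$ | $(T_\star/(1-\beta)+B_\star)^2$ |
| PowerSGDM, Theorem 3.3 | $T_\star/(1-\beta)$ | $T_\star B_\star$ |
| Lower bound for all tunings | $T_\star/(1-\beta)$ | $T_\star B_\star$ |

**Contributions:** For $0<\gamma<1$, $\epsilon^2\le L\Delta/2$ and sufficiently large $n$, we prove the following.

1. On one instance, every method whose steps are nonnegative combinations of past negative powered gradients needs $\Omega(T_\star B_\star)$ samples with high probability.
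2. On the same instance, the penalties for dimension and momentum multiply: $\Omega(T_\star/(1-\beta))$ steps are needed, even when $\hat\sigma=0$.
3. A schedule for PowerSGDM attains both bounds. It improves the sample count from (1) by a factor of order at least $1/(1-\beta)$.

**Outline:** Section 2 defines the methods and Section 3 states the results. Section 4 gives the hard instance, and Section 5 concludes. Proofs are in the Supplementary Material.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $a\cdot b$ for the inner product, and $a_+=\max(a,0)$. The map $\sigma_\gamma$ acts coordinate-wise, with $\sigma_\gamma(0)=0$. Logarithms are natural.

## 2 Algorithms

### 2.1 PowerSGD and PowerSGDM

Start from $x_1=0$ and $v_0=0$. At step $t$, let $g_t$ be the average of $B_t$ oracle answers at $x_t$. We allow $B_t=0$, in which case $g_t=0$. PowerSGDM is the iteration
$$v_t=\beta v_{t-1}-\alpha_t\sigma_\gamma(g_t),\qquad x_{t+1}=x_t+v_t,\tag{2}$$
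with $\alpha_t\ge0$. PowerSGD is the case $\beta=0$.

### 2.2 Arbitrarily tuned runs

The lower bounds cover a larger class. A **$(\gamma,\beta)$-run** is any sequence of the form
$$v_t=\beta v_{t-1}-\sum_{s\le t}\alpha_{t,s}\,\sigma_{\gamma_s}(g_s),\qquad x_{t+1}=x_t+v_t,\tag{3}$$
where $\alpha_{t,s}\ge0$ and $\gamma_s\in[0,\gamma]$. The $i$-th oracle call uses the $i$-th term of an i.i.d. sequence of seeds $\zeta_1,\zeta_2,\dots$. The coefficients, exponents and batch sizes may depend on the whole function $f$ and on all seeds, including future ones.

Randomized rules, line searches and schedules optimized in hindsight are therefore included. So is (2) with varying momentum $\beta_t\ge\beta$, since $v_{t-1}$ is itself a nonnegative combination of the vectors $-\sigma_{\gamma_s}(g_s)$. With $\beta=0$, the class also contains momentum restarts and Nesterov momentum, written in terms of its query points.

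## 3 Convergence Analysis

We use the assumptions of the PowerSGD paper.

**Assumption 3.1** *The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, and $f(0)-\inf f\le\Delta$.*

**Assumption 3.2** *For every $x$, the oracle satisfies $\mathbb E\,g(x,\zeta)=\nabla f(x)$ and $\mathbb E\|g(x,\zeta)-\nabla f(x)\|^2\le\hat\sigma^2$.*

We say that a run **fails** if $\|\nabla f(x_t)\|_\infty\ge\epsilon$ at all its iterates. The same inequality then holds in every $\ell_r$ norm.

### 3.1 Lower bound for PowerSGD and its variants

**Theorem 3.1** *For each $\gamma\in[0,1)$ there are $c>0$ and $n_0$, depending only on $\gamma$, with the following property. Let $n\ge n_0$, $L,\Delta,\epsilon>0$, $\hat\sigma\ge0$ and $\epsilon^2\le L\Delta/2$. There are a function and an oracle satisfying Assumptions 3.1 and 3.2 such that, with probability at least $1-2^{-c\min\{T_\star,n\}}$ over the seeds, every $(\gamma,0)$-run that uses at most*
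$$c\,\min\{T_\star,n\}\,B_\star$$
*samples fails.*

The proof is in Supplementary Material B.2.

**Remark 3.1** *Every $(\gamma,\beta)$-run is a $(\gamma,0)$-run, so momentum does not reduce this cost. The number of steps is unrestricted, and one event of high probability covers all runs at once.*

### 3.2 Lower bound for PowerSGDM

**Theorem 3.2** *The instance and constants in Theorem 3.1 can be chosen so that the following also holds. For every $\beta\in[0,1)$ and every seed sequence, every $(\gamma,\beta)$-run of $T$ steps fails if*
$$T\le cn\qquad\text{and}\qquad(1-\beta)T+\log\frac2{1-\beta}\le c\,T_\star.$$

The proof is in Supplementary Material B.3. The instance does not depend on $\beta$, and the batch sizes are unrestricted.

### 3.3 A matching upper bound

**Theorem 3.3** *Let $\gamma\in[0,1]$, $\beta\in[0,1)$ and $K=\lceil1/(1-\beta)\rceil$, and suppose Assumptions 3.1 and 3.2 hold. Run (2) for $K\lceil54T_\star\rceil$ steps. At steps $t=1,K+1,2K+1,\dots$, use*
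$$B_t=\lceil144B_\star\rceil,\qquad\alpha_t=\frac{(1-\beta)\epsilon}{9LN\|g_t\|_{1+\gamma}^\gamma},$$
*with $\alpha_t=0$ if $g_t=0$. At all other steps use $B_t=\alpha_t=0$. With probability at least $1/2$, some iterate satisfies $\|\nabla f(x_t)\|_{1+\gamma}<\epsilon$.*

**Corollary 3.1** *In the setting of Theorem 3.1, let $\beta\in[0,1)$ and $r\in[1+\gamma,\infty]$, and suppose that*
$$\frac2c\log\frac2{1-\beta}\le T_\star\le(1-\beta)n.\tag{4}$$
*The optimal worst-case budgets for a $(\gamma,\beta)$-run to reach $\|\nabla f\|_r<\epsilon$ with probability at least $1/2$ are $\Theta(T_\star/(1-\beta))$ steps and $\Theta(T_\star B_\star)$ samples. They are attained simultaneously, and the constants depend only on $\gamma$.*

Both statements are proved in Supplementary Material C.

**Remark 3.2** *For $0<\gamma<1$ we have $N\to\infty$ and $N/n\to0$. Thus (4) holds for all large $n$ once the other parameters are fixed. In this regime, the step count from (1) is optimal if $\hat\sigma^2=O(L\Delta/(1-\beta))$. Its sample count is optimal if $\hat\sigma^2\asymp L\Delta$ and $\beta$ is bounded away from 1.*

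**Remark 3.3** *For signSGD, $N=n$ and (4) does not hold. Theorem 3.1 still gives $\Omega(n+n^2\hat\sigma^2/\epsilon^2)$ samples, which matches Theorem 3.3 when $L\Delta/\epsilon^2$ is bounded.*

## 4 The Hard Instance

The objective is a steep linear function plus a shallow chain. The linear part has one large gradient coordinate, which powering suppresses. The chain has many small gradient coordinates, which powering amplifies. We skew these coordinates so that their powers produce an uphill drift in the linear part. A run can then descend only by following the chain.

**Skewed directions.** Let $d=7^s$ be the largest power of 7 with $343d+1\le n$, and put $m=343d$. Then $d\ge n/2401$ and $m\ge n/7$. Index coordinates $2,\dots,m+1$ by $\omega\in\mathbb F_7^{s+3}$.

For a real function $\phi$ of $\omega$, let $[\phi]\in\mathbb R^n$ have entries $\phi(\omega)/\sqrt m$ on these coordinates and zero elsewhere. Thus $[\phi]\cdot[\psi]=\mathbb E_\omega[\phi\psi]$ for uniform $\omega$.

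List $\mathbb F_7^s$ as $\iota_1,\dots,\iota_d$, and define
$$\rho_0=(1,0,0;0),\qquad\rho_j=\begin{cases}(0,1,0;\iota_j)&j\text{ odd},\\(0,0,1;\iota_j)&j\text{ even},\end{cases}\qquad1\le j\le d.$$
For $0\le j\le d$, let $I_j$ be the indicator of $\rho_j\cdot\omega=0$, and let $X_j=1-7I_j$. Then $\mathbb E_\omega X_j=0$ and $\mathbb E_\omega X_j^2=6$. Moreover,
$$X_0,X_i,X_{i+1},X_j\text{ are independent whenever }1\le i<d\text{ and }j\notin\{0,i,i+1\}.\tag{5}$$
Indeed, the first three entries show that $\rho_0,\rho_i,\rho_{i+1}$ are linearly independent. They also show that $\rho_j$ could lie in their span only by equalling $\rho_i$ or $\rho_{i+1}$, which it does not. Linearly independent forms in a uniform $\omega$ are independent random variables. This is the standard construction of limited independence (Joffe, 1974).

In particular, the vectors $[1],[X_0],\dots,[X_d]$ are orthogonal. Write $u_j(x)=[X_j]\cdot x$ for $1\le j\le d$.

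**The chain.** Define
$$P(a)=2-\int_0^a\min(z,2-z)_+\,dz,\qquad Q(a)=2-\int_0^a\min(z,1,3-z)_+\,dz.$$
For $b\ge0$, let $U(b)=(1-b)_+^2$ and $V(b)=2b(1-b)_+^2$. For $b<0$, let $U(b)=1-2\sin b$ and $V(b)=2\sin b$. With the convention $u_0=3$, put
$$G(a,b)=P(a)U(b)+Q(a)V(b),\qquad F(u)=\sum_{j=1}^dG(u_{j-1},u_j).$$
A vector $u\in\mathbb R^d$ has **level** $k\in\{0,\dots,d-1\}$ if
$$u_1,\dots,u_k>1,\qquad0\le u_{k+1}\le1,\qquad u_j=0\ \text{ for }j\ge k+2.$$
The level of $x$ is that of $u(x)$, when it exists.

**The objective.** Let $e_1$ be the first basis vector of $\mathbb R^n$, and set
$$\eta=\frac{1-\gamma}{16},\qquad M=\frac{\eta^4}2\,m^{\frac{1-\gamma}{2(1+\gamma)}},\qquad\ell=-Me_1+\eta^2[1],$$
$$f_0(x)=\ell\cdot x+F(u(x))-F(0).$$
The functions $P,Q,U,V$ are bounded and have bounded Lipschitz derivatives. Each $u_j$ occurs in at most two terms of $F$, and $x\mapsto u(x)$ has operator norm $\sqrt6$. Hence $\nabla f_0$ is $L_0$-Lipschitz for an absolute constant $L_0$. Choose $n_0$ so that $n\ge n_0$ implies $d\ge7$, $M\ge15$ and $M^2\ge4L_0$.

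Replacing a function $f(x)$ by $af(x/b)$, with $a,b>0$, and rescaling the oracle accordingly multiplies $(L,\Delta,\epsilon,\hat\sigma)$ by $(a/b^2,a,a/b,a/b)$. This preserves $T_\star$ and $B_\star$. It also maps runs to runs, because the Powerball functions are positively homogeneous. We may therefore assume
$$L=L_0,\qquad\epsilon=M.$$
With $\kappa=\eta^8/28$ we have $M^2\ge\kappa N$, so
$$\Delta\ge\frac{2M^2}{L_0}\ge8,\qquad\Delta\ge\frac{\kappa T_\star}{L_0},\qquad\hat\sigma^2\ge\kappa(B_\star-1).\tag{6}$$

Let
$$\mathcal S=\{x:\ x\text{ has a level }k\le d-2\text{ and }f_0(x)\ge-\Delta/2\}.$$
This set contains $0$. The hard function $f$ is a smooth truncation of $f_0$, given in Supplementary Material A.3, with the same values and gradients as $f_0$ on $\mathcal S$. Its first partial derivative on $\mathcal S$ is $-M=-\epsilon$. Hence **every run that stays in $\mathcal S$ fails**.

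**The oracle.** Let $\bar g=\ell-\eta[X_0]$, and let $\Pi$ be the projection onto the ball of radius 15 about the origin. The seeds are Bernoulli variables with success probability $q=(1+\hat\sigma^2/225)^{-1}$, and
$$g(x,\zeta)=\nabla f(x)+\Big(\frac\zeta q-1\Big)\Pi\big(\nabla f(x)-\bar g\big).\tag{7}$$

## 5 Conclusion

For $0<\gamma<1$ and in high dimension, the factors $N$ and $1/(1-\beta)$ in the PowerSGDM step bound survive all tunings of the form (3), even in the Euclidean norm. The sample count can be reduced to order $T_\star B_\star$ and no further.

These results are worst-case and asymptotic. Our constant $c$ is a very small multiple of $(1-\gamma)^{16}$, and the bounds do not contradict the experiments in the PowerSGD paper. The proofs do not cover negative coefficients, error feedback, or momentum applied before the power. They also leave open the optimal sample count when $T_\star$ is much larger than $n$.

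## References

Anonymous. PowerSGD: Powered stochastic gradient descent methods for accelerated non-convex optimization. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

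S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 1974.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

X. Luo, C. S. Bai, B. Li, P. Drineas, R. Zhang, and B. Bullins. Stacey: Promoting stochastic steepest descent via accelerated $\ell_p$-smooth nonconvex optimization. *ICML*, 2025.

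J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026a.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026b.

Y. Yuan, M. Li, J. Liu, and C. Tomlin. On the Powerball method for optimization. arXiv:1603.07421, 2016.

# Supplementary Material

## A Analysis of the Hard Instance

### A.1 The gradient of the chain

**Lemma A.1** *Let $u$ have level $k\le d-2$, and let $\mu=-\nabla F(u)\in\mathbb R^d$. Then $\mu\ge0$, and $\mu_j=0$ unless $j\in\{k,k+1\}$. Moreover,*
$$\frac23\le\sum_j\mu_j\le6,\qquad F(u)-F(0)\ge-2k-2.$$

**Proof:** The functions $P$ and $Q$ are nonincreasing, with $1\le P\le2$, $0\le Q\le2$ and $|P'|,|Q'|\le1$. The difference $P(a)-Q(a)$ is zero for $a\le1$, equals $(a-1)^2/2$ on $[1,2]$, and lies in $[1/2,1]$ for $a\ge2$. For $0\le b\le1$,
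$$-\partial_aG=(1-b)^2\big(|P'(a)|+2b|Q'(a)|\big),\qquad-\partial_bG=2(1-b)\big(P(a)-Q(a)+3bQ(a)\big).$$

Now put $a=u_k>1$ and $b=u_{k+1}$. The first $k$ terms of $F$ vanish near $u$. Term $k+2$ has gradient $\nabla G(b,0)=(-b,0)$, and later terms have gradient $\nabla G(0,0)=0$. Therefore the only possibly nonzero entries of $\mu$ are
$$\mu_k=-\partial_aG(a,b),\qquad\mu_{k+1}=-\partial_bG(a,b)+b.$$
Both are nonnegative. If $k=0$, the first entry is absent and its formula gives zero, since $a=3$.

We have $\mu_k\le1$ and $\mu_{k+1}\le2(1-b)+12b(1-b)+b\le5$. On $[1,2]$, the quantity $|P'(a)|+2(P(a)-Q(a))$ equals $2-a+(a-1)^2\ge3/4$. For $a\ge2$ it is at least 1. Hence
$$\sum_j\mu_j\ge\tfrac34(1-b)^2+b\ge\tfrac23.$$
Finally, $F(0)=1+2(d-1)$, while $F(u)\ge P(b)+2(d-k-2)\ge1+2(d-k-2)$. ■

### A.2 Powered gradients raise the linear part

Let $\nu=\eta^3/16$, and define the convex cone
$$\mathcal C=\Big\{w:\ u_j(w)\ge0\text{ for }1\le j\le d,\quad\ell\cdot w\ge\nu\sum_{j=1}^du_j(w)\Big\}.$$

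**Lemma A.2** *Let $x$ have level $k\le d-2$. For any $\theta\ge0$ and $\gamma'\in[0,\gamma]$, the vector*
$$w=-\sigma_{\gamma'}\big((1-\theta)\bar g+\theta\nabla f_0(x)\big)$$
*belongs to $\mathcal C$. Moreover, $u_j(w)=0$ unless $\theta>0$ and $j\in\{k,k+1\}$.*

**Proof:** Take $\mu$ from Lemma A.1. Set $\lambda_0=(1-\theta)\eta$ and $\lambda_j=\theta\mu_j$ for $j\ge1$. Then $w=\sigma_{\gamma'}(Me_1+[h])$, where
$$h=-\eta^2+\sum_{j=0}^d\lambda_jX_j=S-7\sum_{j=0}^d\lambda_jI_j,\qquad S=-\eta^2+\sum_{j=0}^d\lambda_j.$$
Since $\eta\le1/16$,
$$S\ge\eta-\eta^2+\theta\big(\tfrac23-\eta\big)\ge\frac{\eta+\theta}2.$$
Only $\lambda_0$ can be negative, and $\lambda_0\ge-\theta\eta\ge-2\eta S$. It follows that
$$\sum_{j=0}^d(\lambda_j)_+\le S+\eta^2+\theta\eta\le(1+2\eta)S.$$

Put $Y=h/S$. These bounds give $-7\le Y\le2$. Since $\min(Y,1)\ge1-\frac7S\sum_j(\lambda_j)_+I_j$, they also give
$$\mathbb E_\omega\min(Y,1)\ge-2\eta.$$
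At most three of the $\lambda_j$ are nonzero. By (5), $\Pr(Y=1)\ge(6/7)^3>5/8$, and therefore $\Pr(Y<0)<3/8$.

For every real $y$,
$$\sigma_{\gamma'}(y)\ge\gamma'\min(y,1)+(1-\gamma')\big(\mathbf 1_{y\ge1}-\mathbf 1_{y<0}\big).$$
For $y\ge0$ this is immediate. For $y<0$ it is the weighted AM–GM inequality $|y|^{\gamma'}\le\gamma'|y|+1-\gamma'$. Taking expectations gives
$$\mathbb E_\omega\sigma_{\gamma'}(Y)\ge-2\eta+\frac{1-\gamma}4=2\eta.\tag{8}$$

By homogeneity,
$$w=M^{\gamma'}e_1+Z[\sigma_{\gamma'}(Y)],\qquad Z=m^{\frac{1-\gamma'}2}S^{\gamma'}\ge\frac\eta2\,m^{\frac{1-\gamma}2}.$$
The definition of $M$ gives $M^{1+\gamma'}\le\frac{\eta^4}2m^{(1-\gamma)/2}\le\eta^3Z$. Together with (8), this yields
$$\ell\cdot w=-M^{1+\gamma'}+\eta^2Z\,\mathbb E_\omega\sigma_{\gamma'}(Y)\ge\eta^3Z.\tag{9}$$

It remains to bound $u_j(w)=Z\,\mathbb E_\omega[X_j\sigma_{\gamma'}(Y)]$ for $j\ge1$. By (5), $h-\lambda_jX_j$ is independent of $X_j$. Conditionally on its value, $\sigma_{\gamma'}(Y)=\phi(X_j)$ for a nondecreasing function $\phi:\{-6,1\}\to[-7,2]$. This function is constant if $\lambda_j=0$. Since
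$$\mathbb E[X_j\phi(X_j)]=\tfrac67\big(\phi(1)-\phi(-6)\big),$$
we get $0\le u_j(w)\le8Z$, and $u_j(w)=0$ whenever $\lambda_j=0$. Thus $\sum_{j\ge1}u_j(w)\le16Z$. Comparing with (9) proves $w\in\mathcal C$. ■

### A.3 Truncation and the oracle

The next lemma uses the convex-envelope formula of Azagra et al. (2018). Drori & Shamir (2020) use a similar truncation. We include the proof.

**Lemma A.3** *Let $\nabla f_0$ be $L$-Lipschitz. Suppose that $f_0(y)-\|\nabla f_0(y)\|^2/(2L)\ge-\Delta$ on a nonempty set $\mathcal S$. Then some function $f\ge-\Delta$ with $L$-Lipschitz gradient has the same values and gradients as $f_0$ on $\mathcal S$.*

**Proof:** For $y\in\mathcal S$, let
$$R_y(x)=f_0(y)+\nabla f_0(y)\cdot(x-y)+\tfrac L2\|x-y\|^2.$$
Then $R_y\ge\max(f_0,-\Delta)$. Let $\hat\Phi$ be the convex envelope of $\Phi=\inf_{y\in\mathcal S}R_y+\frac L2\|\cdot\|^2$, and put $f=\hat\Phi-\frac L2\|\cdot\|^2$.

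Both $f_0+\frac L2\|\cdot\|^2$ and $-\Delta+\frac L2\|\cdot\|^2$ are convex minorants of $\Phi$. Hence $\max(f_0,-\Delta)\le f\le R_y$ for all $y\in\mathcal S$. This gives the lower bound on $f$ and the agreement of values and gradients.

The function $\Phi-L\|\cdot\|^2$ is an infimum of affine functions, so
$$\Phi(x+z)+\Phi(x-z)\le2\Phi(x)+2L\|z\|^2.$$
Shifting every point of a convex combination by $\pm z$ shows that $\hat\Phi$ satisfies the same inequality. Since $\hat\Phi$ is finite and convex, it is continuous, and so $\hat\Phi-L\|\cdot\|^2$ is concave. Thus both functions $\frac L2\|\cdot\|^2\pm f$ are convex. This is equivalent to $\nabla f$ being $L$-Lipschitz. ■

On the set $\mathcal S$ of Section 4 we have $\nabla f_0=\ell-\sum_j\mu_j[X_j]$. Orthogonality and Lemma A.1 give
$$\|\nabla f_0\|^2\le M^2+1+6\cdot36\le2M^2,\qquad\|\nabla f_0-\bar g\|^2\le6(1+36)<15^2.$$
By the first bound and (6), Lemma A.3 applies. The resulting $f$ has $f(0)=0$ and satisfies Assumption 3.1.

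The oracle (7) is unbiased and has variance at most $225(1/q-1)=\hat\sigma^2$ at every point. By the second bound, the projection in (7) has no effect on $\mathcal S$. A nonempty batch at $x\in\mathcal S$ therefore returns
$$(1-\theta)\bar g+\theta\nabla f_0(x),\tag{10}$$
where $q\theta$ is the fraction of its seeds that are successes.

## B Proofs of the Lower Bounds

### B.1 Progress of a run

**Lemma B.1** *Consider a $(\gamma,\beta)$-run with $x_1,\dots,x_T\in\mathcal S$. Then $x_1,\dots,x_{T+1}$ have levels $k_1=0,k_2,\dots,k_{T+1}$, and:*

1. *For $t\le T$, we have $k_{t+1}\in\{k_t,k_t+1\}$ and $u_j(v_t)=0$ for $j>k_t+1$.*
2. *For $t\le T$, the vectors $v_t-\beta v_{t-1}$, $v_t$ and $x_{t+1}$ lie in $\mathcal C$.*
3. *At least $k_{T+1}$ of the first $T$ batches contain a success.*

**Proof:** Let $w_s=-\sigma_{\gamma_s}(g_s)$. By (10) and Lemma A.2, $w_s\in\mathcal C$. Moreover, $u_j(w_s)>0$ is possible only if batch $s$ contains a success and $j\le k_s+1$. Both facts are trivial for an empty batch.

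The vectors in part 2 are nonnegative combinations of $w_1,\dots,w_t$, so they lie in $\mathcal C$.

For part 1, suppose inductively that $k_1\le\dots\le k_t$. Then $u(v_t)$ is nonnegative and supported on the indices $j\le k_t+1$. Adding it to $u(x_t)$ gives a vector of level $k_t$ or $k_t+1$.

For part 3, suppose the level rises from $j-1$ to $j$ at step $t$. Then $u_j(w_s)>0$ for some $s\le t$. Batch $s$ contains a success, and $j-1\le k_s\le k_t=j-1$. Different values of $j$ therefore give different batches. ■

Under the hypothesis of Lemma B.1, write $k=k_{T+1}$. If $k\le d-2$, part 2 and Lemma A.1 give
$$f_0(x_{T+1})\ge\nu\sum_{j=1}^du_j(x_{T+1})-2k-2.\tag{11}$$

Fix the constants
$$c_1=\min\Big\{\frac1{4802},\frac\kappa{8L_0}\Big\},\qquad c=\min\Big\{\frac{c_1\kappa}{1350},\frac{\nu\kappa}{4L_0}\Big\}.$$
Then $c\le c_1$ and $c_1n\le d/2\le d-2$.

### B.2 Samples (Proof of Theorem 3.1)

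**Proof:** Let $J=c_1\min\{T_\star,n\}$ and $W=\lfloor J/(6q)\rfloor$. With $j=\lfloor J\rfloor+1$, the probability that the first $W$ seeds contain more than $J$ successes is at most
$$\binom Wjq^j\le\Big(\frac{eWq}j\Big)^j\le2^{-J}.$$

Outside this event, consider any run that uses at most $W$ samples. If $x_1,\dots,x_T\in\mathcal S$, then Lemma B.1 gives $k_{T+1}\le J\le d-2$. By (11) and (6),
$$f_0(x_{T+1})\ge-2J-2\ge-\Delta/4-2\ge-\Delta/2.$$
Thus $x_{T+1}\in\mathcal S$. By induction the run stays in $\mathcal S$ and fails.

Finally, (6) gives $1/q\ge\kappa B_\star/225$. Hence $J/(6q)\ge c\min\{T_\star,n\}B_\star$, so every run in the theorem uses at most $W$ samples. ■

### B.3 Steps (Proof of Theorem 3.2)

A run that crosses a link of the chain quickly must overshoot it, because its velocity decays by at most a factor $\beta$ per step. The first term of (11) charges for this overshoot.

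**Proof:** The conditions on $T$ remain true when $T$ decreases. By induction, it is enough to assume $x_1,\dots,x_T\in\mathcal S$ and prove $x_{T+1}\in\mathcal S$. By Lemma B.1, $k=k_{T+1}\le T\le cn\le d-2$.

Put $H_i=1+\beta+\dots+\beta^{i-1}$ and $\Lambda=\sum_{i=1}^T1/H_i$. Part 2 of Lemma B.1 gives $u_j(v_t)\ge\beta u_j(v_{t-1})\ge0$. Hence, for each $t\le T$,
$$u_j(x_{T+1})\ge H_{T-t+1}\,u_j(v_t).$$

For $1\le j\le k$, let $\mathcal T_j=\{t\le T:k_t=j-1\}$. During these consecutive steps, the coordinate $u_j$ rises from zero to a value above 1. Therefore
$$1<\sum_{t\in\mathcal T_j}u_j(v_t)\le u_j(x_{T+1})\sum_{t\in\mathcal T_j}\frac1{H_{T-t+1}}.$$
The sets $\mathcal T_j$ are disjoint, so $\sum_{j=1}^k1/u_j(x_{T+1})\le\Lambda$. By the Cauchy–Schwarz inequality, $\sum_{j=1}^ku_j(x_{T+1})\ge k^2/\Lambda$. Substituting into (11) gives
$$f_0(x_{T+1})\ge\frac{\nu k^2}\Lambda-2k-2\ge-\frac\Lambda\nu-2.\tag{12}$$

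To bound $\Lambda$, note that $1/H_i=(1-\beta)+\beta^i/H_i$. The AM–GM inequality gives $H_i\ge i\beta^{(i-1)/2}$, so $\beta^i/H_i\le\beta^{i/2}/i$. Consequently,
$$\Lambda\le(1-\beta)T+\log\frac1{1-\sqrt\beta}\le(1-\beta)T+\log\frac2{1-\beta}\le cT_\star\le\frac{\nu\Delta}4,$$
where the last step uses (6). Now (12) and $\Delta\ge8$ give $f_0(x_{T+1})\ge-\Delta/2$. Thus $x_{T+1}\in\mathcal S$. ■

## C Proof of the Upper Bound

### C.1 Convergence of the schedule (Proof of Theorem 3.3)

**Proof:** We use the auxiliary sequence and the Hölder estimate from the PowerSGD paper. Call the steps $1,K+1,2K+1,\dots$ active. There are $R=\lceil54T_\star\rceil$ of them.

Put $\delta=\epsilon/(9LN)$ and $y_t=\sigma_\gamma(g_t)/\|g_t\|_{1+\gamma}^\gamma$, with $y_t=0$ if $g_t=0$. Then $g_t\cdot y_t=\|g_t\|_{1+\gamma}$. Hölder's inequality gives $\|y_t\|\le\sqrt N$, and also $\|a\|_{1+\gamma}\le\sqrt N\|a\|$ for every vector $a$. Hence
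$$\nabla f(x_t)\cdot y_t\ge\|\nabla f(x_t)\|_{1+\gamma}-2\sqrt N\,\|g_t-\nabla f(x_t)\|.\tag{13}$$

Let $z_t=x_t+\frac\beta{1-\beta}v_{t-1}$. Then $z_{t+1}=z_t-\delta y_t$ at active steps, and $z_{t+1}=z_t$ otherwise. Since $\beta^K\le1/e$, at an active step we have
$$\|z_t-x_t\|\le\delta\sqrt N\sum_{i\ge1}\beta^{iK}\le\delta\sqrt N.$$
Smoothness therefore gives
$$f(z_{t+1})\le f(z_t)-\delta\,\nabla f(x_t)\cdot y_t+\tfrac32LN\delta^2.$$

Sum over the active steps, apply (13), and take expectations. Using $\mathbb E\|g_t-\nabla f(x_t)\|\le\hat\sigma/\sqrt{B_t}$, we obtain
$$\mathbb E\Big[\frac1R\sum_{t\text{ active}}\|\nabla f(x_t)\|_{1+\gamma}\Big]\le\frac\Delta{\delta R}+\frac32LN\delta+\frac{2\sqrt N\hat\sigma}{\sqrt{144B_\star}}\le\frac\epsilon6+\frac\epsilon6+\frac\epsilon6.$$
Markov's inequality completes the proof. ■

### C.2 Optimality (Proof of Corollary 3.1)

**Proof:** Theorem 3.3 gives both upper bounds, since $\|\cdot\|_r\le\|\cdot\|_{1+\gamma}$.

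Under (4), every $T\le cT_\star/(2(1-\beta))$ satisfies both conditions of Theorem 3.2. This gives the lower bound on steps.

Condition (4) also gives $\min\{T_\star,n\}=T_\star$ and $cT_\star\ge2\log2>1$. By Theorem 3.1, a run with at most $cT_\star B_\star$ samples reaches the target with probability less than $1/2$. ■
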